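# Compressed robust PCA: confining the spikiness error to few columns and capping its cost for the principal subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust PCA from compressed data $Y=(L+S)C+Z$, where $L\in\mathbb R^{n\times d}$ has rank $r$, each row of $S$ has at most $s$ nonzero entries, and $C$ reduces the dimension from $d$ to $m$. For random $C$ and $\|L\|_\infty\le\alpha_0$, the error bound of Ha and Barber contains the term $\alpha_0^2sn\cdot\frac dm\log(nd)$, which persists without noise. We improve on this when $m\gtrsim rs\log(nd)$.

We give a polynomial-time estimator whose error, outside an unknown set of $O(rs)$ columns, depends on the noise alone. It needs no spikiness bound, incoherence, or limit on the outliers per column. For Gaussian noise of known variance, its error there is at most a constant times the noise term of the earlier bound.

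It also returns a subspace of dimension at most $2r$ that captures the whole uncompressed matrix $L$, up to the noise term and $O(\alpha_0^2rsn)$. For the principal subspace, the compression ratio in the spikiness term can therefore be replaced by the rank. We prove that $\alpha_0^2rsn$ is optimal up to a constant when $2\le r\le n/34$ and $d\ge r(m+s\sqrt m)\log(nd)$.

## 1 Introduction

Principal component analysis summarizes a data matrix by a low-dimensional subspace, and a few grossly wrong entries can spoil this summary. Robust PCA guards against such entries by modelling the data as a low-rank matrix $L^\star$ plus a sparse matrix $S^\star$ [5, 6]. When the rows are too long to store or transmit, one may see them only after multiplication by a compression matrix $C\in\mathbb R^{d\times m}$.

Ha and Barber [10] showed that a convex program can then estimate $S^\star$ and $P^\star=L^\star C$. Suppose $C^\top$ has restricted eigenvalue $c_0$, and let $Z$ be the noise. Their main theorem gives

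$$\|\widehat P-P^\star\|_F^2+c_0^2\|\widehat S-S^\star\|_F^2\le18r\nu^2+9c_0^{-2}sn\lambda^2 \tag{1}$$

for $\nu\ge2\|Z\|$, $\lambda\ge2\|ZC^\top\|_\infty+4\alpha$ and $\alpha\ge\|L^\star CC^\top\|_\infty$. For random $C$ with $m\gtrsim s\log(nd)$, noise variances at most $\sigma_{\max}^2$, and $\|L^\star\|_\infty\le\alpha_0$, the bound is of order

$$\frac dm\,\sigma_{\max}^2\big(r(n+m)+sn\log(nd)\big)\;+\;\frac dm\,\alpha_0^2\,sn\log(nd). \tag{2}$$

We call the second summand the *spikiness term*. It grows with the strength of the signal and with the compression ratio. Some such term is needed, since a matrix can be both low-rank and sparse. We ask which parts of the answer it has to affect, and obtain three results.

- **Localization (Theorem 1).** If $C$ is a restricted isometry of order a large constant times $rs$, then $\alpha$ disappears once $O(rs)$ columns are left out of the loss. No rows are left out.
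- **The principal subspace (Theorem 2).** For random $C$ with $m\gtrsim rs\log(nd)$ and Gaussian noise of known variance, the localized error is bounded by the first summand of (2). The column span of $L^\star$ is estimated, by a subspace of dimension at most $2r$, with spikiness term $\alpha_0^2rsn$. This second bound leaves out no columns.
- **A lower bound (Theorem 3).** Under heavy compression, the term $\alpha_0^2rsn$ cannot be improved.

The gain over the spikiness term of (2) is the factor $d\log(nd)/(mr)$, which is unbounded. Under the assumptions of Theorem 2, one estimator can satisfy both (2) and the localized bound (Proposition 1).

### 1.1 Related work

For uncompressed data, Agarwal et al. [1] showed that the term $\alpha_0^2sn$ is unavoidable under a spikiness bound alone. Guarantees without it typically assume incoherence and well-spread outliers [5, 6, 7]. For compressed data, Mardani et al. [17] and Rambhatla et al. [20] prove exact recovery under incoherence conditions, and Liu et al. [16] propose a nonconvex method for the principal subspace. Kong et al. [14] avoid incoherence for uncompressed Gaussian data with randomly placed corruptions. Whole outlying columns are treated in [3, 11].

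Our method uses several earlier ideas. Kelner et al. [13] complete an arbitrary low-rank matrix on most rows and columns, measuring progress outside an unknown exceptional set. Cohen et al. [8] reduce coherence by reweighting few rows. The product of rank and sparsity appears in a related way in masked low-rank approximation [19]. We limit the number of reweighted columns by the decrement rule of Misra and Gries [18]. Our localization lemma is a short consequence of a theorem of Guruswami and Sinop [9].

## 2 Problem and method

We observe

$$Y=P^\star+S^\star C+Z,\qquad P^\star=L^\star C,\qquad \operatorname{rank}(L^\star)\le r,\qquad \max_i\|S^\star_{i*}\|_0\le s, \tag{3}$$

where $1\le r\le n$, $s\ge1$ and $m\le d$. As in [10], we consider two random models for $C$. In the *Gaussian model*, the entries are i.i.d. $N(0,1/m)$. In the *orthogonal model*, $C$ is $\sqrt{d/m}$ times a uniformly random matrix with orthonormal columns.

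**Notation.** A matrix is *$t$-sparse* if each row has at most $t$ nonzero entries. We write $C_j$ for row $j$ of $C$, viewed as a column vector, and $C_J$ for the submatrix of rows in $J$. Columns are selected by the subscripts $*j$ and $*J$. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are spectral and entrywise. The letters $c,c',c''$ denote positive universal constants that may change between statements.

Throughout, $\delta=1/200$. We say that $C$ satisfies $\mathrm{RIP}(k)$ if

$$(1-\delta)\|x\|_2^2\le\|C^\top x\|_2^2\le(1+\delta)\|x\|_2^2\quad\text{whenever }\|x\|_0\le k. \tag{4}$$

For $J\subseteq[d]$, let $\Pi_J$ project onto $\operatorname{span}\{C_j:j\in J\}$, and let $\Pi_J^\perp=I-\Pi_J$. The loss outside $J$ is

$$\mathrm{Err}_J(P,S)=\|(P-P^\star)\Pi_J^\perp\|_F^2+\|(S-S^\star)_{*J^c}\|_F^2 .$$

It is nonincreasing in $J$, and $\mathrm{Err}_\emptyset$ is the loss bounded by (2).

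### 2.1 Discounted norms

The method reduces the influence of troublesome columns without discarding them. For a vector of *discounts* $u\in[0,\infty)^d$, define

$$K_u=\Big(I+\sum_j(e^{u_j}-1)C_jC_j^\top\Big)^{-1},\qquad D_u=\operatorname{diag}(e^{-u_j/2}),\qquad \|X\|_u=\|XK_u^{1/2}\|_F,$$

$$A=A(u)=D_u^{-1}CK_u^{1/2},\qquad B=B(u)=K_u^{1/2}A^\top .$$

For a matrix $X$ in the compressed space, such as $P$ or $Z$, put $\widetilde X=XK_u^{1/2}$. For a sparse component $S$, put $\widetilde S=SD_u$. Then $X=P+SC$ becomes $\widetilde X=\widetilde P+\widetilde SA$, and $\widetilde XA^\top=XB$.

### 2.2 Method

Set

$$M=784/\delta^2,\qquad N_0=18rs,\qquad N_1=(M+1)^2N_0,\qquad N=\kappa N_1,$$

where $\kappa\ge100$ is a universal integer fixed in Section A.1. Thus $N$ is a universal constant times $rs$. If $d\le N$, output zero; Theorem 1 then holds trivially with $J=[d]$. We assume $d>N$ when describing and analysing the method.

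The inputs are $Y,C,r,s$, a noise level $\zeta>0$, and a matrix $\Gamma\in\mathbb R^{m\times m}$ that stands in for $Z^\top Z$. The state is $(P,S,u,\varepsilon)$. Initially $P$, $S$ and $u$ are zero, and $\varepsilon=\|Y\|_F+\sqrt m\,\zeta$. The matrices $A,B$ and all tildes refer to the current $u$, which changes only through the following operation.

> **Discount$(p)$**, for $p\in[0,\infty)^d$. Let $a$ be the $(N+1)$th largest entry of $u+p$. Set $u\leftarrow(u+p-a)_+$ and $\varepsilon\leftarrow e^a\varepsilon$.

This keeps $\|u\|_0\le N$. While $\varepsilon>4\zeta/\delta^2$, perform the following *round*.

1. **Screen.** Let $R=Y-P-SC$ and $g_j=\|RB_{*j}\|_2^2-B_{*j}^\top\Gamma B_{*j}$. Choose $T$ to maximize $\sum_{j\in T}g_j$ over $|T|\le N_0$. If this sum exceeds $\delta^2\varepsilon^2$, set $\varepsilon\leftarrow(1-\delta^2/8)\varepsilon$, call Discount$(\mathbf 1_T)$, and end the round.

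2. **Fit.** Let
$$\mathcal A=\{Q+EA:\ \operatorname{rank}Q\le3r,\ \|Q\|_F\le4\varepsilon,\ E\text{ is }3s\text{-sparse},\ \|E\|_F\le2\varepsilon\}.$$
Starting from zero, run $M$ Frank–Wolfe iterations to minimize $\|\widetilde R-F\|_F^2$ over $F\in\operatorname{conv}\mathcal A$. Track the two components of the result $F=Q_1+E_1A$. Add $Q_1$ to $\widetilde P$ and $E_1$ to $\widetilde S$, and set $\varepsilon\leftarrow6\delta\varepsilon$.

3. **Prune.** Form $S^\flat$ by clipping the magnitudes in each row of $\widetilde S$ at that row's $2s$th largest magnitude. Form $P^\flat$ by clipping the singular values of $\widetilde P$ at the $2r$th largest (zero if there is none). Apply the first case that holds.
   - If $\|S^\flat\|_F>7\varepsilon$, call Discount$(p)$ with $p_j=\|S^\flat_{*j}\|_2^2/\|S^\flat\|_F^2$, and repeat step 3.
   - If $\|P^\flat\|_F>7\varepsilon$, let $q_j=\|P^\flat A_j\|_2^2/\|P^\flat\|_F^2$. Let $p$ keep the $N$ largest entries of $q$ and be zero elsewhere. Call Discount$(p)$, and repeat step 3.
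   - Otherwise, truncate $\widetilde P$ to rank $2r$ and each row of $\widetilde S$ to its $2s$ largest magnitudes. Set $\varepsilon\leftarrow16\varepsilon$ and end the round.

The output $(\widehat P,\widehat S)$ is the final $(P,S)$.

Maximizing a linear function over $\mathcal A$ takes one truncated SVD and one rowwise thresholding. We count running time in *matrix operations*: products, SVDs and sorts of matrices with dimensions at most $\max(n,d)$, in exact arithmetic.

## 3 Theoretical results

Write $\ell=\log\big(3m+(\|Y\|_F+\|S^\star\|_F)/\zeta\big)$.

### 3.1 Deterministic result

**Theorem 1.** *Assume the model (3), and let $C$ satisfy $\mathrm{RIP}(3N)$. Choose positive numbers*
$$\nu\ge\|Z\|,\qquad\lambda\ge\|ZC^\top\|_\infty,\qquad\eta\ge\max_j\|ZC_j\|_2 .$$
*Run the method with $\Gamma=0$ and $\zeta^2=c(r\nu^2+sn\lambda^2+rs\eta^2)$, for a sufficiently large universal $c$. Then it stops after $O(rs\ell)$ matrix operations, $\operatorname{rank}\widehat P\le2r$, and $\widehat S$ is $2s$-sparse. Moreover, some $J\subseteq[d]$ with $|J|\le2N=O(rs)$ satisfies*
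$$\mathrm{Err}_J(\widehat P,\widehat S)\le c'\,(r\nu^2+sn\lambda^2+rs\eta^2).$$

In contrast to (1), all three parameters depend only on the noise and on $C$. One may take $\eta=\min\{2\nu,\sqrt n\lambda\}$, so the last term is absorbed by the others if either $r$ or $s$ is bounded. When $Z=0$, any prescribed accuracy is reached in time logarithmic in its inverse. The set $J$ depends on $(L^\star,S^\star)$ and is not part of the output.

**Remark 1.** The order of $|J|$ is optimal when $rs\le d$. Let $L^\star=-S^\star$ have $r$ nonzero rows, with disjoint supports of size $s$ and independent Gaussian entries. Then $Y=0$ in the absence of noise, so any estimator of $S^\star$ is almost surely wrong on all $rs$ columns.

### 3.2 Results for random compression with Gaussian noise

Let $Z=Z_{\rm pre}C+Z_{\rm post}$. The two noise matrices have i.i.d. $N(0,\sigma_{\rm pre}^2)$ and $N(0,\sigma_{\rm post}^2)$ entries, and are independent of each other and of $C$. For a subspace $\mathcal U\subseteq\mathbb R^n$, let $\mathcal P^\perp_{\mathcal U}$ project onto its orthogonal complement.

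**Theorem 2.** *There are universal constants $c,c',c''$ for which the following holds. Assume (3) with $L^\star$ fixed, and let $C$ follow either random model with $m\ge c\,rs\log(nd)$. Run the method with $\Gamma=n(\sigma_{\rm pre}^2C^\top C+\sigma_{\rm post}^2I)$ and any $\zeta>0$ such that*
$$\zeta^2\ge c\Big(\frac dm\sigma_{\rm pre}^2+\sigma_{\rm post}^2\Big)\big(r(n+m)+sn\log(nd)\big).$$
*Let $\widehat{\mathcal U}$ be the column span of $\widehat P$. With probability at least $1-c''/(nd)$, the method stops after $O(rs\ell)$ matrix operations, $\dim\widehat{\mathcal U}\le2r$, and some $J$ with $|J|\le2N$ satisfies*
$$\mathrm{Err}_J(\widehat P,\widehat S)+\|\mathcal P^\perp_{\widehat{\mathcal U}}L^\star_{*J^c}\|_F^2\le c'\zeta^2. \tag{5}$$
*If also $\|L^\star\|_\infty\le\alpha_0$, then on the same event*
$$\|\mathcal P^\perp_{\widehat{\mathcal U}}L^\star\|_F^2\le c'\big(\zeta^2+\alpha_0^2\,rsn\big). \tag{6}$$

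The method does not use $\alpha_0$. The next result shows that the localized bound need not come at the expense of the full loss.

**Proposition 1.** *In the setting of Theorem 1, or on the event of Theorem 2, let $(P^\circ,S^\circ)$ be any other estimate. In polynomial time one can compute $(P',S')$ such that*
$$\mathrm{Err}_\emptyset(P',S')\le c\big(\mathrm{Err}_\emptyset(P^\circ,S^\circ)+\zeta^2\big)\quad\text{and}\quad\min_{|J|\le5N}\mathrm{Err}_J(P',S')\le c\,\zeta^2 .$$

Taking $(P^\circ,S^\circ)$ to be the estimator of [10] retains the bound (2), up to a constant, and adds the localized bound.

### 3.3 Lower bound for the principal subspace

**Theorem 3.** *Let $2\le r\le n/34$, $rs\le d$ and $Z=0$, and let $C$ follow either random model. For every estimator $\widehat{\mathcal U}(Y,C)$ of dimension at most $2r$, there is a fixed pair $(L^\star,S^\star)$ as in (3), with $\|L^\star\|_\infty\le\alpha_0$, such that with probability at least $1/4$*
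$$\|\mathcal P^\perp_{\widehat{\mathcal U}}L^\star\|_F^2\ge c\,\alpha_0^2\,sn\cdot\min\Big\{r,\ \frac{d}{(m+s\sqrt m)\log(nd)}\Big\}.$$

Let $\mathcal R$ be the infimum of the bounds on this loss that some such estimator attains with probability at least $0.9$ for every admissible pair.

**Corollary 1.** *In the setting of Theorem 3, suppose $m\ge c\,rs\log(nd)$ for a sufficiently large $c$.*

1. *If $d\ge r(m+s\sqrt m)\log(nd)$, then $\mathcal R\asymp\alpha_0^2\,rsn$.*
2. *If $s\le\sqrt m$, then $\mathcal R$ is within a factor $O(\log(nd))$ of $\alpha_0^2sn\cdot\min\{r,d/m\}$.*

In the second case, up to a logarithm, the cost of compression grows linearly in $d/m$ until it reaches the rank, and then stops growing.

## 4 Discussion

When $m\gtrsim rs\log(nd)$, the spikiness term reflects an ambiguity in only $O(rs)$ columns, and the principal subspace is much less sensitive to compression than (2) suggests.

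The results have several limits. They give no improvement for $s\log(nd)\lesssim m\ll rs\log(nd)$, where [10] still applies. Theorem 1 uses a two-sided isometry in place of a restricted eigenvalue. Theorem 2 uses the exact noise variances; with only upper bounds, Theorem 1 applies, with its extra term $rs\eta^2$. The estimated subspace may have dimension $2r$. Finally, the constants are very large, and we make no claim about practical performance.

## A Proofs of theorems

### A.1 Proof of Theorem 1

**Background.** We need three lemmas, proved in Section B. The first says that if a low-rank matrix nearly cancels a compressed sparse matrix, then the sparse matrix is concentrated on few columns.

**Lemma 1.** *Let $A$ satisfy $\mathrm{RIP}(2kt)$, let $\operatorname{rank}Q\le k$, and let $E$ be $t$-sparse. Then some $J$ with $|J|\le2kt$ satisfies $\|E_{*J^c}\|_F\le2\|Q+EA\|_F$.*

The other two assume that $C$ satisfies $\mathrm{RIP}(3N)$.

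**Lemma 2.** *Let $\|u\|_0\le N$ and $X\in\mathbb R^{n\times m}$.*

*(a) $A(u)$ satisfies $\mathrm{RIP}(2N)$.*

*(b) If $a\ge0$ and $u'\ge(u-a)_+$ entrywise, then $\|X\|_{u'}\le e^a\|X\|_u$. This part also holds for $\|u\|_0\le2N$.*

*(c) If $|T|\le N$, then $\|X\|_{u+\mathbf 1_T}^2\le\|X\|_u^2-\frac12\|XB_{*T}\|_F^2$.*

*(d) If $J\supseteq\operatorname{supp}u$, then $\|X\Pi_J^\perp\|_F\le\|X\|_u$.*

**Lemma 3.** *Let $J\supseteq\operatorname{supp}u$ with $|J|\le2N$. Put $G=C_JC_J^\top$, $D=(D_u)_{JJ}$ and $\Lambda=(I+D(G^{-1}-I)D)^{-1}$. Then*
$$B_{*J}=C_J^\top G^{-1}D\Lambda .$$
*The spectral norms of $G^{-1}$, $\Lambda$ and $\Lambda^{-1}$ are at most $1.01$. Both $\Lambda$ and $B_{*J}$ are $c$-Lipschitz functions of $D$ in spectral norm.*

**Noise conditions.** The proof uses only the following properties of $(Z,\Gamma,\zeta)$. They are required for every $u$ with $\|u\|_0\le N$, every $|T|\le N$, every $3s$-sparse $E$, and every $X=Q+EC$ with $\operatorname{rank}Q\le3r$:

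$$\sqrt r\,\|Z\|\le\zeta,\qquad|\langle ZB,E\rangle|\le\zeta\|E\|_F, \tag{7}$$

$$\Big|\|ZB_{*T}\|_F^2-\operatorname{tr}(B_{*T}^\top\Gamma B_{*T})\Big|\le\zeta^2,\qquad2\,|\langle ZB_{*T},XB_{*T}\rangle|\le\zeta\|X\|_u. \tag{8}$$

We first check them under the assumptions of Theorem 1. Lemma 3, with $J=T\cup\operatorname{supp}u$, gives $\|ZB_{*T}\|_F\le2\eta\sqrt N$. Lemma 2(a) gives $\|XB_{*T}\|_F\le1.01\|X\|_u$. Together these prove (8).

The first part of (7) is immediate. For the second, let $J_0=\operatorname{supp}u$. The columns of $E$ in $J_0$ contribute at most $2\eta\sqrt N\|E\|_F$. The remaining part $E'$ contributes

$$\langle ZK_uC^\top,E'\rangle=\langle ZC^\top,E'\rangle-\langle Z(I-K_u),E'C\rangle .$$

The first term is at most $\lambda\sqrt{3sn}\|E\|_F$ in magnitude. Since $I-K_u=\Pi_{J_0}(I-K_u)$ is a contraction, the second is at most $\|Z\Pi_{J_0}\|_F\|E'C\|_F\le2\eta\sqrt N\|E\|_F$. This proves (7).

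**The invariant.** From now on write

$$X=(P^\star-P)+(S^\star-S)C,\qquad Q=\widetilde P^\star-\widetilde P,\qquad E=\widetilde S^\star-\widetilde S,$$

so that $\widetilde X=Q+EA$ and $R=X+Z$. We show that

$$\|X\|_u\le\varepsilon \tag{9}$$

holds after each of the three steps, and after each repetition of step 3. It holds initially because $\|Z\|_F\le\sqrt m\,\zeta$.

At the start of a round, $\operatorname{rank}Q\le3r$ and $E$ is $3s$-sparse. At all times, these bounds hold with an extra factor $M+1$.

**Screening.** At the start of a round, $\zeta<\delta^2\varepsilon/4$. So (8) gives, for all $|T|\le N_0$,

$$\Big|\sum_{j\in T}g_j-\|XB_{*T}\|_F^2\Big|\le\zeta^2+\zeta\varepsilon\le\delta^2\varepsilon^2/2 .$$

If the round ends in step 1, then $\|XB_{*T}\|_F^2\ge\delta^2\varepsilon^2/2$ for the chosen $T$. Lemma 2(c) gives $\|X\|_{u+\mathbf 1_T}\le(1-\delta^2/8)\varepsilon$, and Lemma 2(b) then shows that (9) is preserved. Otherwise,

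$$\|\widetilde XA_T^\top\|_F^2\le\tfrac32\delta^2\varepsilon^2\quad\text{for all }|T|\le N_0. \tag{10}$$

**Fitting.** Apply Lemma 1 to $Q+EA$, obtaining $J$ with $|J|\le N_0$. Let $\Pi$ project onto $\operatorname{span}\{A_j:j\in J\}$. Let $Q_0=Q(I-\Pi)$, and let $E_0$ be $E$ with the columns in $J$ set to zero. Then

$$\widetilde X(I-\Pi)=Q_0+E_0A(I-\Pi).$$

We have $\|E_0\|_F\le2\varepsilon$, and hence $\|Q_0\|_F\le4\varepsilon$. So $F_0=Q_0+E_0A$ belongs to $\mathcal A$.

The rows of $E_0$ vanish on $J$, so the restricted isometry property gives $\|E_0AA_J^\top\|_F\le2\delta\varepsilon$. Together with (10),

$$\|\widetilde X-F_0\|_F=\|(\widetilde X-E_0A)\Pi\|_F\le\frac{\|\widetilde XA_J^\top\|_F+\|E_0AA_J^\top\|_F}{\sqrt{1-\delta}}\le4\delta\varepsilon .$$

For a squared Euclidean distance on a compact convex set of diameter $\Delta$, $M$ Frank–Wolfe iterations with step sizes $2/(i+2)$ come within $4\Delta^2/(M+2)$ of the minimum [12, Theorem 1]. Here $\Delta\le14\varepsilon$, so the gap is at most $\delta^2\varepsilon^2$.

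By (7), every $F'\in\operatorname{conv}\mathcal A$ satisfies $|\langle\widetilde Z,F'\rangle|\le(4\sqrt3+2)\zeta\varepsilon\le9\zeta\varepsilon$. Therefore

$$\|\widetilde X-F\|_F^2\le\|\widetilde X-F_0\|_F^2+2\langle\widetilde Z,F-F_0\rangle+\delta^2\varepsilon^2\le(16+9+1)\delta^2\varepsilon^2 .$$

Step 2 thus preserves (9).

**Pruning.** Each call to Discount in step 3 preserves (9), by Lemma 2(b). The final truncation removes matrices of Frobenius norm at most $\|P^\flat\|_F$ and $\|S^\flat\|_F$. The error is then at most $\varepsilon+7\varepsilon+7\sqrt{1+\delta}\,\varepsilon\le16\varepsilon$. This establishes (9).

**A potential function.** It remains to show that the discounts do not undo the progress. Define

$$x_j=\frac{N_1\|E_{*j}\|_2^2}{\varepsilon^2},\qquad\Psi=\sum_j\log(1+x_j),\qquad H=\{j:x_j\ge1\}.$$

Whenever (9) holds, Lemma 1 gives at most $N_1$ columns outside which the $x_j$ sum to at most $4N_1$. Hence

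$$\sum_j\min\{x_j,1\}\le5N_1,\qquad|H|\le5N_1,\qquad\|E_{*H^c}\|_F^2\le5\varepsilon^2. \tag{11}$$

The method cannot observe $H$. We claim that nevertheless every vector $p$ used in step 3 satisfies

$$\|p\|_1\le2,\qquad\sum_{j\in H}p_j\ge1/8. \tag{12}$$

*Sparse case.* Here $\|p\|_1=1$. Let $\tau_i$ be the clipping level of row $i$. That row of $S^\flat$ has squared norm at least $2s\tau_i^2$, of which at most $s\tau_i^2$ lies on the support of $S^\star$. Off this support, $|S^\flat_{ij}|\le|E_{ij}|$. By (11), $\sum_{j\notin H}p_j\le\frac12+\frac5{49}$, which proves (12).

*Low-rank case.* Lemma 2(a) gives $\|p\|_1\le1+\delta$. Let $\tau$ be the clipping level, so that $\|P^\flat\|_F^2\ge2r\tau^2$. Let $\Pi$ now project onto $\operatorname{span}\{A_j:j\in H\}$. By (9) and (11),

$$\|Q(I-\Pi)\|_F\le\varepsilon+\sqrt{5(1+\delta)}\,\varepsilon\le3.5\varepsilon .$$

We can write $P^\flat=W\widetilde P$ with $\|W\|\le1$. So $P^\flat(I-\Pi)$ is within $3.5\varepsilon$ of $W\widetilde P^\star(I-\Pi)$, which has rank at most $r$. Also $\|P^\flat(I-\Pi)\|\le\tau$. Separating the top $r$ singular values from the rest gives

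$$\|P^\flat(I-\Pi)\|_F^2\le r\tau^2+(3.5\varepsilon)^2\le\tfrac34\|P^\flat\|_F^2 .$$

Consequently

$$\sum_{j\in H}q_j\ge(1-\delta)\frac{\|P^\flat\Pi\|_F^2}{\|P^\flat\|_F^2}\ge\frac{1-\delta}4 .$$

Each entry of $q$ dropped in forming $p$ is at most $2/N$. The dropped entries in $H$ therefore sum to at most $10N_1/N\le0.1$. This proves (12).

**Changes in the potential.** A call to Discount$(p)$ gives $u'_j\ge u_j+p_j-a$ and $\varepsilon'=e^a\varepsilon$. Hence $x'_j\le e^{-p_j}x_j$, and $\Psi$ does not increase. For $x\ge1$ and $0\le v\le2$,

$$\log(1+x)-\log(1+e^{-v}x)\ge(1-e^{-v})/2\ge v/5 .$$

By (12), each call in step 3 lowers $\Psi$ by at least $1/40$.

A round contains at most two other updates: either the rescaling in step 1, or the fit and the truncation. Each starts from a state satisfying (9) and keeps $u$ fixed. It adds to $E$ a matrix $E'$ with $\|E'\|_F\le7\varepsilon$, and multiplies $\varepsilon$ by at least $6\delta$.

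Put $\gamma=2/(6\delta)^2$ and $y_j=N_1\|E'_{*j}\|_2^2/\varepsilon^2$. Then $x'_j\le\gamma(x_j+y_j)$, so

$$\log(1+x_j')-\log(1+x_j)\le\gamma\min\{x_j,1\}+\gamma y_j .$$

By (11), such an update raises $\Psi$ by at most $54\gamma N_1$.

**Combining everything.** Initially $\varepsilon\ge\zeta$. By (11) and concavity of the logarithm, the initial potential is at most

$$5N_1\big(1+\log(1+\|S^\star\|_F^2/\zeta^2)\big)\le15N_1\ell .$$

Since $\Psi\ge0$, step 3 calls Discount at most $40(15N_1\ell+108\gamma N_1t)$ times in the first $t$ rounds. In particular, every round ends. Including step 1, the total of $\|p\|_1$ over these rounds is at most $c_1N_1(\ell+t)$, where $c_1$ is universal and does not depend on $\kappa$.

A call with threshold $a$ adds $\|p\|_1$ to $\|u\|_1$ and then removes at least $Na$. Since $u$ starts at zero, the thresholds sum to at most $c_1(\ell+t)/\kappa$. Fix $\kappa\ge\max\{100,16c_1/\delta^2\}$.

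Apart from the factors $e^a$, a round multiplies $\varepsilon$ by $1-\delta^2/8$ or by $96\delta<1/2$. After $t$ rounds, therefore,

$$\log(\varepsilon/\zeta)\le\ell-\frac{\delta^2t}8+\frac{\delta^2(\ell+t)}{16}\le2\ell-\frac{\delta^2t}{16}.$$

The method stops after $O(\ell)$ rounds and $O(rs\ell)$ matrix operations.

At termination $\varepsilon\le4\zeta/\delta^2$. Let $J$ be the union of $\operatorname{supp}u$ and the set that Lemma 1 gives for $Q+EA$. Then $|J|\le2N$ and $\|(\widehat S-S^\star)_{*J^c}\|_F\le2\varepsilon$. For any $J'\supseteq\operatorname{supp}u$, Lemma 2(d) and (4) give

$$\|(\widehat P-P^\star)\Pi_{J'}^\perp\|_F\le\varepsilon+\sqrt{1+\delta}\,\|(\widehat S-S^\star)_{*J'^c}\|_F. \tag{13}$$

Taking $J'=J$ completes the proof. ∎

### A.2 Proof of Theorem 2

Write $\rho=\log(nd)$. We check the assumptions used in Section A.1, and then pass from $P^\star$ to $L^\star$.

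**The compression matrix.** Under both models, every fixed unit vector $x$ satisfies

$$\mathbb P\big\{\big|\|C^\top x\|_2^2-1\big|>t\big\}\le2e^{-m\min\{t,t^2\}/8}, \tag{14}$$

and $\|C\|^2\le12d/m$ with probability at least $1-2de^{-m/8}$ [10, supplement, Lemmas 7 and 3].

By the net argument of [2, Lemma 5.1], the inequalities in (4) hold on a fixed $k$-dimensional subspace except with probability $2e^{ck-c'm}$. Take a union bound over the sums of the row space of $L^\star$ with a coordinate subspace of dimension $3N$. With probability at least $1-c/(nd)$, we then have $\|C\|^2\le12d/m$, and

$$\text{(4) holds for every sum of a vector in the row space of }L^\star\text{ and a }3N\text{-sparse vector.} \tag{15}$$

Condition on such a $C$. The rows of $Z$ are i.i.d. $N(0,\Sigma)$, where $\Gamma=n\Sigma$ and

$$\|\Sigma\|\le\sigma^2:=12(d/m)\sigma_{\rm pre}^2+\sigma_{\rm post}^2 .$$

**The noise conditions.** We use the following uniform bound.

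**Lemma 4.** *Let $\mathcal C$ be contained in the image of $\mathbb R^k$ under a polynomial map of degree at most 3. Let $g$ be a centered Gaussian vector with covariance at most $\sigma^2I$. With probability at least $1-2e^{-t}$,*
$$|\langle g,x\rangle|\le c\sigma(\sqrt k+\sqrt t)\|x\|_2\quad\text{for all }x\in\mathcal C .$$

Each event below has probability at least $1-c/(nd)$. We use $N\le c\,sn$, which follows from $r\le n$.

First, $\|Z\|\le c\sigma\sqrt{n+m+\rho}$ by the standard bound for Gaussian matrices [21]. This gives the first part of (7).

Next we discretize the discounts. Round each $e^{-u_j/2}$ up to a multiple of $(nd)^{-3}$. The resulting vector $u'$ has support within that of $u$, and takes at most $e^{cN\rho}$ values. By Lemma 3, each column of $B$ moves by at most $c(nd)^{-3}$. Given the bound on $\|Z\|$, rounding changes $\langle ZB,E\rangle$ by at most $c\sigma\|E\|_F$, and the first expression in (8) by at most $c\sigma^2$. For these two quantities it suffices to treat $u'$.

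*The sparse term.* Fix $u'$ and one of the at most $e^{csn\rho}$ support patterns of $E$. The corresponding entries of $ZB$ form a Gaussian vector of dimension at most $3sn$ and covariance at most $2\sigma^2I$. By a union bound, all these vectors have norm at most $c\sigma\sqrt{sn\rho}$. This proves (7).

*The quadratic term.* Fix $u'$ and $T$. The centered quadratic form in (8) is a weighted sum of at most $nN$ independent centered $\chi_1^2$ variables, with weights in $[0,2\sigma^2]$. By [15, Lemma 1], its magnitude exceeds $c\sigma^2(\sqrt{nNt}+t)$ with probability at most $2e^{-t}$. Taking $t=cN\rho$ gives the uniform bound

$$c\sigma^2(rs\sqrt{n\rho}+rs\rho)\le c'\sigma^2(r^2s+sn\rho)\le c'\sigma^2(rm+sn\rho).$$

*The cross term.* Let $J=T\cup\operatorname{supp}u$, and let $I_T$ be the diagonal indicator matrix of $T$ within $J$. In the notation of Lemma 3, put

$$\bar X=XC_J^\top G^{-1}D,\qquad\Theta(u)=B_{*J}I_T\Lambda .$$

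Then $XB_{*J}=\bar X\Lambda$, and therefore

$$\langle ZB_{*T},XB_{*T}\rangle=\langle Z\Theta(u),\bar X\rangle,\qquad\|\bar X\|_F\le2\|X\|_u .$$

The matrix $\Theta$ has bounded norm and is Lipschitz in $D$. Replace $\Theta(u)$ by $\Theta(u')$, leaving $\bar X$ unchanged. This changes the inner product by at most $c\sigma\|\bar X\|_F$.

Now fix $J$, $T$, $u'$ and the support of $E$. The matrix $\bar X$ is a polynomial of degree 3 in two rank-$3r$ factors of $Q$, the nonzero entries of $E$, and the diagonal of $D$. There are at most $3r(n+m)+3sn+2N$ variables. Apply Lemma 4 to $Z\Theta(u')$ with $t=csn\rho$, and take a union bound. The cross term is then uniformly at most

$$c\sigma\sqrt{r(n+m)+sn\rho}\;\|X\|_u .$$

This proves (8). Section A.1 now gives the running time, the rank bound, and $\mathrm{Err}_J\le c\zeta^2$.

**The uncompressed matrix.** Let $v$ be in the row space of $L^\star$. By (15),

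$$\|\Pi_J^\perp C^\top v\|_2^2=\min_{\operatorname{supp}b\subseteq J}\|C^\top(v-b)\|_2^2\ge(1-\delta)\|v_{J^c}\|_2^2 .$$

Apply this to the rows of $\mathcal P^\perp_{\widehat{\mathcal U}}L^\star$. Since $\mathcal P^\perp_{\widehat{\mathcal U}}\widehat P=0$,

$$(1-\delta)\|\mathcal P^\perp_{\widehat{\mathcal U}}L^\star_{*J^c}\|_F^2\le\|\mathcal P^\perp_{\widehat{\mathcal U}}(P^\star-\widehat P)\Pi_J^\perp\|_F^2\le\mathrm{Err}_J(\widehat P,\widehat S) .$$

This proves (5). Adding $\|L^\star_{*J}\|_F^2\le2Nn\alpha_0^2$ proves (6). ∎

### A.3 Proof of Proposition 1

If $d\le N$, take $(P',S')=(P^\circ\Pi_{[d]},S^\circ)$ and $J=[d]$. Otherwise let $u,\varepsilon,J$ be as at the end of Section A.1, and put $\xi^2=\mathrm{Err}_\emptyset(P^\circ,S^\circ)$.

Let $J'$ consist of $\operatorname{supp}u$ and the $\min\{2N,d\}$ columns of $\widehat S-S^\circ$ with largest norm. Since $|J|\le2N$,

$$\|(\widehat S-S^\circ)_{*J'^c}\|_F\le\|(\widehat S-S^\circ)_{*J^c}\|_F\le2\varepsilon+\xi .$$

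The triangle inequality and (13) give $\mathrm{Err}_{J'}(\widehat P,\widehat S)\le c(\varepsilon^2+\xi^2)$.

Let $S'$ equal $S^\circ$ on the columns in $J'$ and $\widehat S$ elsewhere. Let $P'=P^\circ\Pi_{J'}+\widehat P\Pi_{J'}^\perp$. Then

$$\mathrm{Err}_\emptyset(P',S')\le\xi^2+\mathrm{Err}_{J'}(\widehat P,\widehat S),\qquad\mathrm{Err}_{J\cup J'}(P',S')=\mathrm{Err}_{J\cup J'}(\widehat P,\widehat S)\le\mathrm{Err}_J(\widehat P,\widehat S).$$

Since $|J\cup J'|\le5N$, both claims follow. ∎

### A.4 Proof of Theorem 3

We construct outliers that move some columns of $L^\star$ into the span of a dense background. After compression, the background conceals which rows contain these outliers.

**Construction.** Let $k$ be the largest power of 4 with $k\le r/2$, so that $r\le8k$. Choose unit vectors $\varphi_1,\dots,\varphi_{68k}\in\mathbb R^k$ whose pairwise inner products are at most $8/\sqrt k$ in magnitude.

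For $k\le64$, any unit vectors will do. For larger $k$, use the Kerdock construction [4]. When $k$ is a power of 4, it provides $k/2+1$ orthonormal bases of $\mathbb R^k$ such that vectors from different bases have inner product $\pm k^{-1/2}$.

Let $h=\lfloor n/(68k)\rfloor\ge n/(136k)$. Let $f_1,\dots,f_{68k}\in\mathbb R^n$ be the indicators of disjoint blocks of $h$ rows, and put $U=\sum_if_i\varphi_i^\top$. Set

$$\tau^2=\frac{\alpha_0^2}{32\log(nd)},\qquad\beta^2=\min\Big\{\frac{\alpha_0^2k}{256},\ \frac{c_2\tau^2d}{m+s\sqrt m}\Big\},$$

where $c_2\le1$ is a small universal constant.

Split $[68k]$ into $k$ groups of size 68. Draw the following independently of each other and of $C$:

- a uniform index $i_l$ from each group $l\in[k]$;
- vectors $w_1,\dots,w_k\in\{0,\pm1\}^d$, with uniformly random disjoint supports of size $s$ and independent uniform signs;
- a matrix $V\in\mathbb R^{k\times d}$ with i.i.d. $N(0,\tau^2)$ entries.

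Define

$$S^\star=\beta\sum_lf_{i_l}w_l^\top,\qquad L^\star=U\Big(V+\beta\sum_l\varphi_{i_l}w_l^\top\Big)-S^\star .$$

Then $S^\star$ is $s$-sparse and $\operatorname{rank}L^\star\le2k\le r$.

Each nonzero entry of $L^\star-UV$ has the form $\pm\beta\langle\varphi_i,\varphi_{i_l}\rangle$ with $i\ne i_l$, so its magnitude is at most $\alpha_0/2$. A Gaussian tail bound gives $\|UV\|_\infty\le\alpha_0/2$ except with probability $2(nd)^{-3}\le1/12$.

**The indices are concealed.** Fix $l$. Condition on $i_l=i$ and on $(i_{l'},w_{l'})$ for all $l'\ne l$. Let $\Pi_C$ project onto the column span of $C$, which is uniformly distributed under both models. The data are a function of $C$ and $(V+\beta\varphi_iw_l^\top)\Pi_C$.

We compare this pair with $(C,V\Pi_C)$ by the usual second-moment method. The $\chi^2$ divergence between the two laws satisfies

$$1+\chi^2=\mathbb E\exp\big(\beta^2\,w^\top\Pi_Cw'/\tau^2\big).$$

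Here $w,w'$ are independent, uniformly random signed $s$-subsets of the unused columns, of which there are at least $d/2$.

Put $t=\beta^2m/(\tau^2d)\le c_2\min\{1,\sqrt m/s\}$. By polarization, the exponent equals

$$t\langle w,w'\rangle+\frac t4\big(\|w+w'\|_2^2\,\xi_+-\|w-w'\|_2^2\,\xi_-\big),\qquad\xi_\pm=\frac dm\frac{\|\Pi_C(w\pm w')\|_2^2}{\|w\pm w'\|_2^2}-1,$$

where $\xi_\pm=0$ if the denominator vanishes.

Given $w,w'$, the variables $\xi_\pm$ are centered and obey the tail bound (14). Hence $\mathbb Ee^{v\xi_\pm}\le e^{cv^2/m}$ for $|v|\le c'm$. Since $\|w\pm w'\|_2^2\le4s$, the Cauchy–Schwarz inequality shows that the second summand contributes a factor of at most $e^{ct^2s^2/m}\le e^{cc_2^2}$.

For the first summand, the overlap $O$ of the two supports is hypergeometric. Its moment generating function is at most that of the corresponding binomial, so

$$\mathbb Ee^{t\langle w,w'\rangle}=\mathbb E(\cosh t)^O\le(1+2st^2/d)^s\le e^{2c_2^2}.$$

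For small $c_2$, the total variation distance is therefore at most $1/8$. The comparison law does not depend on $i$. Averaging over the other groups, the law of $(Y,C)$ given $i_l=i$ is within $1/4$ of its unconditional law.

**The loss.** Let $\mathcal U'$ be the sum of $\widehat{\mathcal U}$ and the column span of $U$. Put

$$\pi_i=1-\|\mathcal P^\perp_{\mathcal U'}f_i\|_2^2/h\in[0,1].$$

These are functions of $(Y,C)$, and $\sum_i\pi_i\le\dim\mathcal U'\le17k$. The total variation bound gives

$$\mathbb E\sum_l\pi_{i_l}\le\frac{17k}{68}+\frac k4=\frac k2 .$$

By Markov's inequality, $\sum_l\pi_{i_l}\le3k/4$ with probability at least $1/3$. On that event, because the $w_l$ are orthogonal,

$$\|\mathcal P^\perp_{\widehat{\mathcal U}}L^\star\|_F^2\ge\|\mathcal P^\perp_{\mathcal U'}S^\star\|_F^2=\beta^2sh\sum_l(1-\pi_{i_l})\ge\frac{\beta^2sn}{544}.$$

With probability at least $1/4$, this inequality and $\|L^\star\|_\infty\le\alpha_0$ both hold. Since $(L^\star,S^\star)$ is independent of $C$, some fixed admissible pair satisfies the inequality with probability at least $1/4$ over $C$. ∎

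### A.5 Proof of Corollary 1

Both lower bounds follow from Theorem 3. Theorem 2, with small $\zeta$, gives $\mathcal R\le c\alpha_0^2rsn$.

For the other upper bound, let $P^\circ$ be the estimator of [10], and let $\mathcal U^\circ$ be the column span of its best rank-$r$ approximation. That approximation is within $2\|P^\circ-P^\star\|_F$ of $P^\star$. By (15),

$$(1-\delta)\|\mathcal P^\perp_{\mathcal U^\circ}L^\star\|_F^2\le\|\mathcal P^\perp_{\mathcal U^\circ}P^\star\|_F^2\le4\|P^\circ-P^\star\|_F^2 .$$

The bound (2) holds with probability at least $1-c/(nd)$ [10, Theorem 2]. Hence $\mathcal R\le c\alpha_0^2sn(d/m)\log(nd)$. ∎

## B Proofs of lemmas

### B.1 Proof of Lemma 1 (localization)

Guruswami and Sinop [9, Theorem 1.1] prove the following. For $k'\ge k$, every matrix has a set of at most $k'$ rows whose span approximates it with squared Frobenius error at most $\frac{k'+1}{k'+1-k}$ times that of the best rank-$k$ approximation.

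Apply this to $EA$ with $k'=2k-1$. Since $-Q$ has rank at most $k$, there are a set $\mathcal I$ of at most $2k-1$ rows and a matrix $W$ with

$$\|(E-WE_{\mathcal I*})A\|_F^2\le2\|Q+EA\|_F^2 .$$

Let $J$ be the union of the supports of the rows of $E_{\mathcal I*}$. The matrix $E-WE_{\mathcal I*}$ is $2kt$-sparse and agrees with $E$ outside the columns in $J$. So the left side is at least $(1-\delta)\|E_{*J^c}\|_F^2$. ∎

### B.2 Proof of Lemma 2 (discounted norms)

Let $J_0=\operatorname{supp}u$.

(a) The ridge regression identity gives

$$y^\top K_uy=\min_{\operatorname{supp}b\subseteq J_0}\Big\{\|y-C^\top b\|_2^2+\sum_{j\in J_0}\frac{b_j^2}{e^{u_j}-1}\Big\}.$$

Take $y=C^\top D_u^{-1}x$ with $\|x\|_0\le2N$, so that the left side is $\|A^\top x\|_2^2$. By $\mathrm{RIP}(3N)$, the right side lies between $1-\delta$ and $1+\delta$ times

$$\min_{\operatorname{supp}b\subseteq J_0}\Big\{\|D_u^{-1}x-b\|_2^2+\sum_{j\in J_0}\frac{b_j^2}{e^{u_j}-1}\Big\}=\|x\|_2^2 .$$

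(b) We have $e^{u_j}-1\le e^a(e^{u'_j}-1)+(e^a-1)\mathbf 1_{j\in J_0}$ and $C_{J_0}^\top C_{J_0}\preceq2I$. Hence

$$K_u^{-1}\preceq e^aK_{u'}^{-1}+(e^a-1)I\preceq(2e^a-1)K_{u'}^{-1}\preceq e^{2a}K_{u'}^{-1}.$$

Inverting gives the claim.

(c) By the definition of $A$,

$$K_{u+\mathbf 1_T}=K_u^{1/2}\big(I+(e-1)A_T^\top A_T\big)^{-1}K_u^{1/2}.$$

By (a), the eigenvalues of $A_T^\top A_T$ lie in $[0,1+\delta]$. On this interval, $(1+(e-1)v)^{-1}\le1-v/2$.

(d) The matrix $K_u$ is positive definite and acts as the identity on the range of $\Pi_J^\perp$. So $K_u\succeq\Pi_J^\perp$. ∎

### B.3 Proof of Lemma 3 (dependence on the discounts)

Since $K_u^{-1}=I+C_J^\top(D^{-2}-I)C_J$,

$$K_u^{-1}C_J^\top G^{-1}D=C_J^\top(G^{-1}+D^{-2}-I)D=C_J^\top D^{-1}\Lambda^{-1}.$$

Multiply by $K_u$ on the left and by $\Lambda$ on the right, and recall that $B_{*J}=K_uC_J^\top D^{-1}$. This gives the formula.

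The norm bounds follow from $\|G^{-1}-I\|\le\delta/(1-\delta)$ and $\|D\|\le1$. The Lipschitz bounds follow from these and the identity $\Lambda-\Lambda'=\Lambda(\Lambda'^{-1}-\Lambda^{-1})\Lambda'$. ∎

### B.4 Proof of Lemma 4 (Gaussian suprema over polynomial images)

We combine Dudley's random extraction argument (see [21, Section 8.3]) with Warren's theorem [22]. The latter states that $q\ge k$ real polynomials of degree at most 3 in $k$ variables take at most $(12eq/k)^k$ sign patterns in $\{\pm1\}^q$.

Let $0<v\le1$. Suppose $x_1,\dots,x_b\in\mathcal C\setminus\{0\}$ are pairwise at distance at least $v$ after normalization. A uniformly random hyperplane through the origin separates a given pair with probability at least $v/\pi$, and almost surely contains none of the points.

By a union bound, some collection of $q=\max\{k,\lceil(2\pi/v)\log b\rceil\}$ hyperplanes gives all $b$ points distinct sign patterns. These signs are signs of polynomials of degree at most 3 in the $k$ parameters. With $y=(\log b)/k$, Warren's theorem gives

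$$y\le\log\big(12e(1+2\pi y/v)\big),$$

and hence $y\le c\log(2/v)$.

The normalized set, together with its negative, therefore has metric entropy at most $ck\log(2/v)$ at scale $v$. Dudley's entropy integral bounds the expected supremum of $|\langle g,x\rangle|/\|x\|_2$ by $c\sigma\sqrt k$. Gaussian concentration gives the stated tail bound [21]. ∎

## References

[1] A. Agarwal, S. Negahban, and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Annals of Statistics*, 2012.

[2] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

[3] A. Bhaskara and S. Kumar. Low rank approximation in the presence of outliers. arXiv:1804.10696.

[4] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proceedings of the London Mathematical Society*, 1997.

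[5] E. J. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *Journal of the ACM*, 2011.

[6] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 2011.

[7] Y. Chen, J. Fan, C. Ma, and Y. Yan. Bridging convex and nonconvex optimization in robust PCA: noise, outliers, and missing data. *Annals of Statistics*, 2021.

[8] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[9] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.

[10] W. Ha and R. F. Barber. Robust PCA with compressed data. *Advances in Neural Information Processing Systems 28*, 2015.

[11] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[12] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

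[13] J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661.

[14] W. Kong, M. Qiao, and R. Sen. A combinatorial approach to robust PCA. arXiv:2311.16416.

[15] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

[16] G. Liu, Z. Zhang, Q. Liu, and H. Xiong. Robust subspace clustering with compressed data. arXiv:1803.11305.

[17] M. Mardani, G. Mateos, and G. B. Giannakis. Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies. *IEEE Transactions on Information Theory*, 2013.

[18] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 1982.

[19] C. Musco, C. Musco, and D. P. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. arXiv:1904.09841.

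[20] S. Rambhatla, X. Li, J. Ren, and J. Haupt. A dictionary-based generalization of robust PCA with applications to target localization in hyperspectral imaging. arXiv:1902.08304.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 1968.
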